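# The Best Oracle Constant for Series Quantile Regression in the $L^p$-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a data-driven estimator of a conditional quantile function can approach the best series estimator when error is measured in the $L^p$-norm, $1\le p\le\infty$. The answer is Franchetti's constant $F_p$, the norm of the centering operator on $L^p$. It equals 1 at $p=2$, exceeds 1 otherwise, and equals 2 at $p=1$ and $p=\infty$. Using one sample split, we construct an estimator whose error is at most $F_p+o_P(1)$ times that of the best full-sample series estimator. The result covers nested sieves such as trigonometric polynomials and dyadic splines, under regularity conditions on the densities and the approximation error. The candidate dimensions must diverge, but not too fast, and must be geometrically spaced when $p=\infty$. Conversely, for trigonometric series with uniform design, Gaussian errors and slowly diverging smallest candidates, no estimator attains a smaller constant for all infinitely differentiable functions. In that setting the oracle can be matched if and only if $p=2$, and the exact price of not knowing the oracle in the uniform norm is a factor of 2.

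## 1 Introduction

A series estimator of a conditional quantile function requires a choice of the number of terms. Consider i.i.d. data $(Y_i,X_i)_{i\le n}$ from

$$Y=h_0(X)+u,\qquad P(u\le 0\mid X)=\tau,\tag{1.1}$$

where $\tau\in(0,1)$ and $X\in\mathcal X=[0,1]^d$. Let $\rho_\tau(u)=u\psi(u)$, where $\psi(u)=\tau-I\{u\le0\}$. For a $k$-dimensional function space $H_k$, the series quantile estimator is

$$\hat h_k\in\arg\min_{h\in H_k}\sum_{i=1}^n\rho_\tau(Y_i-h(X_i)).$$

The dimension ranges over a finite set $\mathcal K=\mathcal K_n$ with smallest element $\underline\kappa$ and largest element $\bar\kappa$. An estimator $\tilde h$ has *oracle constant* $C$ in a given metric if

$$\|\tilde h-h_0\|\le (C+o_P(1))\min_{k\in\mathcal K}\|\hat h_k-h_0\|.\tag{1.2}$$

The case $C=1$ is asymptotic optimality.

For least squares series estimators in the prediction norm, asymptotic optimality goes back to Li (1987) and Andrews (1991). The manuscript [CVQ], which is our starting point, studies $V$-fold cross-validation in model (1.1). It obtains the constant $V/(V-1)$ for equal folds when error is measured by the excess check loss. In the $L^2$-norm it obtains the optimal rate, with a constant larger than one.

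The excess check loss weights errors by an unknown conditional density. An estimated curve is more often judged by its mean absolute, mean square or maximal error. The survey of Chetverikov (2024) formulates asymptotic optimality for several metrics, including the uniform one, but the optimality results it reviews concern quadratic metrics. For other $L^p$-norms, the methods of Lepski (1990) and Goldenshluger and Lepski (2011) give oracle inequalities with larger constants. To our knowledge, the best constant in (1.2) has not been determined for these norms.

We show that it is

$$F_p=\sup_{\xi}\frac{\|\xi-E\xi\|_p}{\|\xi\|_p},\tag{1.3}$$

where the supremum is over nonzero bounded random variables. This constant was computed by Franchetti (1990); see also Móri (2009). One has $F_1=F_\infty=2$ and, for $1<p<\infty$,

$$F_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{1/(p-1)}+(1-\alpha)^{1/(p-1)}\big)^{1-1/p}.$$

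Thus $F_2=1$, $F_3\approx1.096$, $F_4\approx1.212$, and $F_p>1$ whenever $p\ne2$.

Theorem 2.1 gives an estimator with oracle constant $F_p$. It requires regular densities, nested sieves of spline or trigonometric type, and growth conditions on $\mathcal K$, including geometric spacing when $p=\infty$. Theorem 3.1 shows that no estimator does better in a Gaussian trigonometric model whose smallest candidates grow more slowly than any power of $n$.

The closest earlier results concern aggregation of arbitrary candidates. The constant 3 is attainable in $L^1$ (Devroye and Lugosi, 2001) and in $L^p$ (Goldenshluger, 2009). For densities in total variation, Bousquet, Kane and Moran (2019) show that the best constant is 2 when the estimator need not be one of the candidates. A lower bound of 2 also appears in Chan et al. (2014). The new points here are the sharp constant for general $p$, a remainder that is negligible relative to the full-sample series oracle, and a lower bound that holds for the series estimators themselves at a fixed smooth function.

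The construction borrows several devices:

- pairwise tests, as in Birgé (2006);
- the multiplicative weights of Cesa-Bianchi, Mansour and Stoltz (2007), with predictions chosen as in defensive forecasting (Vovk, Takemura and Shafer, 2005);
- averaging of iterates, as in Juditsky, Rigollet and Tsybakov (2008);
- for $p=\infty$, the idea of Bousquet, Kane and Moran (2019) of finding mutually compatible radii around the candidates;
- a final comparison of Lepski type.

Section 2 defines the estimator and states the upper bound. Section 3 states the lower bound, and Section 4 concludes. The proofs are in the Appendix.

**Notations.** We write $\|g\|_p=(E|g(X)|^p)^{1/p}$, $\|g\|_\infty=\sup_{\mathcal X}|g|$, and $|g|_p$ for the corresponding norm under Lebesgue measure. The exponent $p$ is fixed, $q=\max(p,2)$, and $1/\infty=0$. For $L\ge2$, let

$$\sigma_L=\sqrt{L/n}\quad(p<\infty),\qquad \sigma_L=\sqrt{L\log L/n}\quad(p=\infty),$$

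and let $\mathcal K_L=\{k\in\mathcal K:k\le L\}$. For $p<\infty$, put $J(t)=\operatorname{sign}(t)|t|^{p-1}$, with $J(0)=0$.

## 2 The Aggregated Series Quantile Estimator

Let $\Delta(h)=E[\rho_\tau(Y-h(X))-\rho_\tau(u)]$, and let $h_{0,k}$ minimize $\Delta$ over $H_k$.

**Assumption 2.1**

(i) $X$ has a Lebesgue density on $\mathcal X$ that is bounded away from zero and infinity.

(ii) The conditional density $f(t|x)$ of $u$ is bounded and Lipschitz in $t$, uniformly in $x$. The function $f(0|\cdot)$ is continuous and positive on $\mathcal X$.

(iii) The spaces $H_k$, $k\in\mathcal K$, are nested and consist of bounded functions. There is $c_0>0$ such that, for all $g\in H_k$ and $\delta\in(0,1)$, one of $\pm g$ is at least $(1-\delta)\|g\|_\infty$ on a cube in $\mathcal X$ of volume at least $c_0\delta^d/k$.

(iv) $\max_{k\in\mathcal K}\|h_{0,k}-h_0\|_\infty\to0$.

(v) $\underline\kappa\to\infty$ and $\bar\kappa^{\,3-2/q}(\log n)^3/n\to0$.

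(vi) If $p=\infty$, the ratio of consecutive elements of $\mathcal K$ is at least a fixed number greater than one.

Condition (iii) holds for trigonometric polynomials by Bernstein's inequality. It holds for tensor-product splines of fixed degree on uniform dyadic knots by Markov's inequality on each cell. It excludes power series. By Lemma A.2, condition (iv) holds if $\inf_{h\in H_k}\|h-h_0\|_\infty=o(k^{-1/2})$. Condition (v) admits dimensions of order $n^{d/(2s+d)}$ for every smoothness $s>d(1-1/q)$.

We hold out $m=\lfloor n/V\rfloor$ observations, labelled $1,\dots,m$, for validation. Let $\check h_k$ be the series estimator computed from the remaining training observations.

**Assumption 2.2** The integer $V=V_n$ tends to infinity. Moreover, $\log V=o(\log\underline\kappa)$ if $p<\infty$, and $\log V=o(\log\log\underline\kappa)$ if $p=\infty$.

We first build a preliminary estimator $G_L$ for each $L$ in a grid $\mathcal L$.

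**The case $p<\infty$.** Let $\mathcal L=\{2^j\underline\kappa:j\ge0\}\cap[1,n]$. Divide $\mathcal X$ into $V^d$ equal cubes. On each cube, let $\hat f$ be $V/2$ times the fraction of its training observations that satisfy $|Y_i-\check h_{\underline\kappa}(X_i)|\le1/V$. If there are none, set $\hat f=1$ there.

*Screening.* Define the antisymmetric statistic

$$T(k,l)=\sum_{i=1}^mJ(\check h_l(X_i)-\check h_k(X_i))\,\psi\Big(Y_i-\frac{\check h_k(X_i)+\check h_l(X_i)}2\Big).$$

Let $k_L$ be the smallest $k\in\mathcal K_L$ such that $T(k,l)\le0$ for every $l\in\mathcal K_L$ with $|\check h_l-\check h_k|_p>\sigma_L$. If there is none, take $k_L=\underline\kappa$. Put

$$S=\{k\in\mathcal K_L:|\check h_k-\check h_{k_L}|_p\le\sigma_L\}.$$

*Weighting.* Set $\eta_L=\sigma_L^{2-p}L^{1/(2q)-1}$ and $W_{0,k}=1$ for $k\in S$. For $i=1,\dots,m$, let

$$g_i(x)=\arg\min_{y\in\mathbb R}\sum_{k\in S}W_{i-1,k}\,|\check h_k(x)-y|^p,\qquad J_{i,k}=J(\check h_k-g_i),$$

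$$r_{i,k}=\frac{J_{i,k}(X_i)\,\psi(Y_i-g_i(X_i))}{\hat f(X_i)},\qquad W_{i,k}=W_{i-1,k}(1+\eta_Lr_{i,k}).$$

The first-order condition for $g_i(x)$ is

$$\sum_{k\in S}W_{i-1,k}J_{i,k}(x)=0.\tag{2.1}$$

When $p=1$, take the smallest minimizer. For those $k$ with $\check h_k(x)=g_i(x)$, give $J_{i,k}(x)$ the common value in $[-1,1]$ that makes (2.1) hold.

Finally, put $G_L=m^{-1}\sum_ig_i$. If some weight ceases to be positive, put $G_L=\check h_{k_L}$ instead.

**The case $p=\infty$.** Let $\mathcal L=\mathcal K$. For each pair $k\neq l$, choose a cube $Q_{kl}=Q_{lk}$ on which one of $\pm(\check h_l-\check h_k)$ is at least $(1-1/V)\|\check h_l-\check h_k\|_\infty$. Its volume should be at least half the supremum of the volumes of such cubes.

Let $t_{kl}$ be the lower sample $\tau$-quantile of $Y_i-\check h_k(X_i)$ over the validation observations with $X_i\in Q_{kl}$. Set $t_{kl}=0$ if there are none, and set $t_{kk}=0$. Define

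$$D_{k,L}=\frac V{V-1}\max_{l\in\mathcal K_L}|t_{kl}|,\qquad G_L=\max_{k\in\mathcal K_L}(\check h_k-D_{k,L}).$$

**The final estimator.** In both cases $\tilde h=G_{\hat L}$, where

$$\hat L=\min\{L\in\mathcal L:\ |G_L-G_{L'}|_p\le\sigma_{L'}/V\ \text{ for all }L'\in\mathcal L,\ L'>L\}.\tag{2.2}$$

**Theorem 2.1** *Let $1\le p\le\infty$. Under Assumptions 2.1 and 2.2,*

$$\|\tilde h-h_0\|_p\le(F_p+o_P(1))\min_{k\in\mathcal K}\|\hat h_k-h_0\|_p .$$

**Remark 2.1.** The benchmark is the realized error of the best estimator computed from all $n$ observations, and there is no additive remainder. No self-similarity or lower bound on the approximation error is assumed. For $p=2$, the estimator is a convex combination of series estimators and is asymptotically optimal in the unweighted $L^2$-norm, including under heteroskedasticity.

**Remark 2.2.** Validation cannot estimate an $L^p$-distance to $h_0$, but it can estimate linear functionals of $h_0$. For $p<\infty$, Lemma A.1 connects the two through the pointwise inequality

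$$|h_0-g|^p\le F_p^p|h_0-\check h_k|^p+\lambda_pJ(\check h_k-g)(h_0-g).$$

The last term is linear in $h_0$. Its weighted average over $k$ vanishes when $g$ is the $L^p$-barycenter of the candidates. The weights are updated so that no single $k$ keeps this term appreciably positive.

## 3 Optimality of the Constant

In this section $d=1$ and $X$ is uniform. The error $u$ is independent of $X$ and normal with variance one and $\tau$-quantile zero. The space $H_k$ is spanned by the first $k$ of the functions $1,\cos2\pi x,\sin2\pi x,\cos4\pi x,\dots$. Let $\mathcal C^\infty$ be the space of infinitely differentiable functions of period one, with its usual complete metric.

**Theorem 3.1** *Let $1\le p\le\infty$. Suppose that the two smallest elements $k_1<k_2$ of $\mathcal K$ satisfy $k_1\to\infty$ and $\log k_2=o(\log n)$. For every sequence of estimators $\tilde h_n$ and every $C^*<F_p$, there is a fixed $h_0\in\mathcal C^\infty$ such that*

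$$\limsup_{n\to\infty}P\Big(\|\tilde h_n-h_0\|_p>C^*\min_{k\in\mathcal K}\|\hat h_k-h_0\|_p\Big)\ge\frac12 .$$

*The set of such $h_0$ contains a dense $G_\delta$ subset of $\mathcal C^\infty$.*

**Remark 3.1.** Every $h_0\in\mathcal C^\infty$ satisfies Assumption 2.1(i)–(iv) in this model. If, for example, $\mathcal K$ consists of the powers of two between $\log n$ and $n^{1/4}$, both theorems apply for every $p$. Then $F_p$ is exactly the smallest oracle constant valid for all $h_0\in\mathcal C^\infty$. In particular, when $p\ne2$, no version of cross-validation or of Lepski's method is asymptotically optimal for all such $h_0$.

**Remark 3.2.** Suppose that $h_0$ contains a clearly visible component which the larger model captures and the smaller one misses. Any estimator with a finite oracle constant must fit that component. The function may also contain an undetectable oscillation of local mean zero. In $L^2$, the oscillation adds essentially the same amount to both squared errors. In other norms, it can make the smaller model better by a factor arbitrarily close to $F_p$.

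## 4 Conclusion

For the sieves and candidate sets considered here, Franchetti's constant is attainable in the $L^p$ oracle inequality for series quantile regression, and it cannot be improved in general. Asymptotic optimality for all smooth functions is therefore special to $p=2$ among the $L^p$-norms.

The results are asymptotic, and the estimator depends on $p$. Two questions remain open. One is the best constant for procedures that must return one of the $\hat h_k$, which is at least $F_p$ in the model of Section 3. The other is whether the constant 2 is attainable in the uniform norm without geometric spacing.

## References

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* 47.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* 213.

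Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Chan, S.-O., Diakonikolas, I., Servedio, R. and Sun, X. (2014). Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Chetverikov, D. (2024). Tuning parameter selection in econometrics. arXiv:2405.03021.

[CVQ] Manuscript on the $V$-fold cross-validated series quantile estimator. The copy used here shows no title or authors.

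Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

Franchetti, C. (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Boll. Un. Mat. Ital. B* (7) 4.

Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* 37.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* 73.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Juditsky, A., Rigollet, P. and Tsybakov, A. (2008). Learning by mirror averaging. *Ann. Statist.* 36.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.

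Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.

Móri, T. F. (2009). Sharp inequalities between centered moments. *J. Inequal. Pure Appl. Math.* 10.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

## Appendix A: Auxiliary Results

The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or $L$, and $n$ is taken large. We write w.p.a.1 for "with probability approaching one".

The norms $\|\cdot\|_p$ and $|\cdot|_p$ are equivalent. Assumption 2.1(iii) with $\delta=1/2$ gives, for $g\in H_k$ and $1\le s<\infty$,

$$\|g\|_\infty\le Ck^{1/s}\|g\|_s,\qquad\|g\|_p\le Ck^{1/2-1/q}\|g\|_2.\tag{A.1}$$

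The second bound follows from the first by interpolation. The same assumption gives a grid of at most $Ck$ points on which $\max|g|\ge\|g\|_\infty/2$ for all $g\in H_k$.

We use three published inequalities.

**(T)** (Talagrand's inequality; Klein and Rio, 2005.) Let $U=\sup_\ell\sum_i\ell(Z_i)$, where the $Z_i$ are independent and $\ell$ ranges over a separable symmetric class. Suppose $E\ell(Z_i)=0$, $|\ell|\le b$ and $\sum_iE\ell(Z_i)^2\le v$. Then, with probability at least $1-2e^{-t}$,
$$|U-EU|\le\tfrac12EU+C(\sqrt{vt}+bt).$$

**(M)** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1.) Suppose a class of functions is bounded by $b$, has second moments at most $v\le b^2$, and has uniform $L^2$ covering numbers at most $(C/\epsilon)^D$ at radius $\epsilon b$. With $\Lambda=D\log(Cb/\sqrt v)$,
$$E\sup|P_n-P|\le C\big(\sqrt{v\Lambda/n}+b\Lambda/n\big).$$

**(S)** (Talagrand, 2021, Theorem 6.4.1.) Suppose $t_1,\dots,t_M\in\mathbb R^n$ have pairwise Euclidean distances at least $a$ and entries bounded by $b$. For independent random signs $\epsilon_i$,
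$$E\max_j\sum_i\epsilon_it_{ji}\ge c\min(a\sqrt{\log M},\,a^2/b).$$

**Lemma A.1** *For $1\le p<\infty$ there is $\lambda_p\ge1$ such that, for all real $x,y$,*

$$|x-y|^p\le F_p^p|x|^p-\lambda_pJ(y)(x-y).$$

*When $p=1$, this holds with $J(0)$ replaced by any number in $[-1,1]$.*

*Proof.* For $p=1$, take $\lambda_1=1$. The claim is $2(x-y)_+\le2|x|$ if $y>0$, is symmetric if $y<0$, and is immediate if $y=0$.

For $p>1$, put $\varphi(x)=|x-1|^p-F_p^p|x|^p$. By (1.3), $E\varphi(\xi)\le0$ whenever $\xi$ is bounded and $E\xi=1$. Taking $\xi$ supported on two points $x_1<1<x_2$ gives

$$\frac{\varphi(x_2)}{x_2-1}\le\frac{\varphi(x_1)}{x_1-1}.$$

Choose $-\lambda_p$ between the supremum of the left side and the infimum of the right side. Then $\varphi(x)\le-\lambda_p(x-1)$ for all $x$, and $x=0$ gives $\lambda_p\ge1$. This is the claim for $y=1$. Homogeneity gives every $y\ne0$, and the case $y=0$ follows from $F_p\ge1$. ∎

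**Lemma A.2** *Suppose Assumption 2.1(i)–(iii) holds. For $\bar h\in H_k$, put $\beta=\|h_0-\bar h\|_\infty$ and*

$$\gamma=\sup\{E[f(0|X)(h_0-\bar h)(X)v(X)]:v\in H_k,\ \|v\|_2\le1\}\le C\beta.$$

*If $\sqrt k\,\beta$ is sufficiently small, then $\|h_{0,k}-\bar h\|_\infty\le C\sqrt k(\gamma+\beta^2)$.*

*Proof.* We may assume $\beta>0$. For $v\in H_k$, the derivative of $t\mapsto\Delta(\bar h+tv)$ at $t=1$ is

$$E\Big[v(X)\int_0^{(v+\bar h-h_0)(X)}f(s|X)\,ds\Big]\ge(c-C\|v\|_\infty)\|v\|_2^2-(\gamma+C\beta^2)\|v\|_2 .$$

For a large constant $A$, this is positive on the sphere $\|v\|_2=A(\gamma+\beta^2)$, because there $\|v\|_\infty\le CA\sqrt k\beta$ is small. By convexity, $h_{0,k}-\bar h$ lies inside the sphere. Now apply (A.1). ∎

For the next two lemmas, equip $H_k$ with the inner product

$$\langle g,v\rangle_{(k)}=\int gv\,d\nu_k,\qquad d\nu_k(x)=f(h_{0,k}(x)-h_0(x)\,|\,x)\,dP_X(x).$$

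Its norm is equivalent to $\|\cdot\|_2$, uniformly in $k\in\mathcal K$. Its reproducing kernel $R_k$ satisfies $|R_k|\le Ck$ by (A.1), and $\int R_k(x,x)\,d\nu_k=k$. Put

$$Z_i=R_k(\cdot,X_i)\,\psi(Y_i-h_{0,k}(X_i)),\qquad N_k=n^{-1}\sum_{i=1}^nZ_i .$$

The first-order condition for $h_{0,k}$ gives $EZ_i=0$.

Let $Z_a=\sum_ia_iZ_i$, where $\max_i|a_i|\le2/n$ and $\sum_ia_i^2\le\alpha^2/n$. Bernstein's moment inequality gives, for every $x$ and $s\ge2$,

$$(E|Z_a(x)|^s)^{1/s}\le C\big(\alpha\sqrt{sk/n}+sk/n\big).\tag{A.2}$$

Take $s=q$ if $p<\infty$. If $p=\infty$, take $s=\log k$ and use the grid of $Ck$ points. In either case $E\|Z_a\|_p\le C(\alpha\sigma_k+\sigma_k^2)$.

By (A.1), a linear functional $\ell$ of norm one on $(H_k,\|\cdot\|_p)$ has a representer of norm at most $Ck^{1/2-1/q}$. Hence

$$E\ell(Z_i)^2\le Ck^{1-2/q},\qquad|\ell(Z_i)|\le Ck^{1-1/q}.\tag{A.3}$$

Inequality (T) with $t=2\log k$ now shows that, with probability at least $1-2k^{-2}$,

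$$\|Z_a\|_p\le C(\alpha\sigma_k+\sigma_k^2).\tag{A.4}$$

This is valid for every exponent, with the corresponding $\sigma_k$. In particular, w.p.a.1 and for all $k\in\mathcal K$,

$$\|N_k\|_{(k)}\le A_0\sqrt{k/n},\qquad\|N_k\|_\infty\le C\sqrt{k\log k/n},$$

for a constant $A_0$.

The following linearization is of a standard type (He and Shao, 2000; Belloni et al., 2019). We need it uniformly in $k$.

**Lemma A.3** *Under Assumption 2.1(i)–(v), w.p.a.1 and uniformly in $k\in\mathcal K$,*

$$\|\hat h_k-h_{0,k}\|_\infty\le Ck/\sqrt n,\qquad\|\hat h_k-h_{0,k}-N_k\|_p=o(\sqrt{k/n}).$$

*The same holds for $\check h_k$, with $N_k$ replaced by the training average of the $Z_i$. The function $h_0$ may depend on $n$.*

*Proof.* Let $B=k\log n/n$ and, for $g\in H_k$,

$$\Psi(g)=n^{-1}\sum_iR_k(\cdot,X_i)\,\psi(Y_i-h_{0,k}(X_i)-g(X_i)).$$

Consider the ball $\|g\|_{(k)}\le2A_0\sqrt{k/n}$. On it, $\|g\|_\infty\le Ck/\sqrt n\le1$. By the Lipschitz condition on $f$,

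$$\|E\Psi(g)+g\|_{(k)}\le C\|g\|_\infty\sqrt{k/n}.$$

Next consider the functions

$$v(x)\big[I\{y\le h_{0,k}(x)+g(x)\}-I\{y\le h_{0,k}(x)\}\big],\qquad g,v\in H_k,\quad\|v\|_{(k)}\le1,\quad\|g\|_\infty\le\beta.$$

They are bounded by $C\sqrt k$ and have second moments at most $C\beta$. They are products of members of two VC-subgraph classes of index at most $Ck$, so (M) applies with $D=Ck$. Apply (M), and then (T) with $t=k\log n$, for each $k\in\mathcal K$ and each dyadic $\beta\in[1/(2n),1]$. A union bound gives, w.p.a.1 and throughout the ball,

$$\|\Psi(g)-N_k+g\|_{(k)}\le C\big(\sqrt{B\|g\|_\infty}+\sqrt k\,B\big).\tag{A.5}$$

The right side is $o(\sqrt{k/n})$. Hence $\langle\Psi(g),g\rangle_{(k)}<0$ on the boundary of the ball. The number $-\langle\Psi(g),g\rangle_{(k)}$ is a subgradient of the average sample loss along the ray through $g$. By convexity, $\hat g=\hat h_k-h_{0,k}$ lies in the ball. This proves the first claim.

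Since $Y$ has a conditional density, almost surely no function in $H_k$ interpolates more than $k$ observations. The subgradient condition at $\hat h_k$ therefore gives $\|\Psi(\hat g)\|_{(k)}\le Ck^{3/2}/n$.

Put $\Xi=\|\hat g-N_k\|_{(k)}$. Substitute $\|\hat g\|_\infty\le\|N_k\|_\infty+C\sqrt k\,\Xi$ into (A.5) and solve for $\Xi$:

$$\Xi\le C\big(\sqrt{B\|N_k\|_\infty}+\sqrt k\,B\big)\le C\sqrt{\frac kn}\Big[\Big(\frac{k\log^3n}n\Big)^{1/4}+\frac{k\log n}{\sqrt n}\Big].$$

The bracket multiplied by $k^{1/2-1/q}$ tends to zero uniformly, by Assumption 2.1(v). The second claim follows from (A.1). The proof for the training sample is the same. ∎

**Lemma A.4** *Under Assumptions 2.1 and 2.2, w.p.a.1 and uniformly in $k\in\mathcal K$,*

$$\|\hat h_k-h_0\|_p\ge c\sigma_k,\qquad\|\check h_k-\hat h_k\|_p=o(\sigma_k).$$

*Proof.* The difference between the two linear terms in Lemma A.3 is of the form $Z_a$, with

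$$\sum_ia_i^2=\frac1{n-m}-\frac1n\le\frac C{nV}.$$

The second claim follows from (A.4) and Lemma A.3.

For the first claim, we begin by proving

$$E\|N_k\|_p\ge c\sigma_k.\tag{A.6}$$

Since $|\psi|\ge\min(\tau,1-\tau)$, we have $EN_k(x)^2\ge cR_k(x,x)/n$. By (A.2), $EN_k(x)^4\le C(k/n)^2$. Hölder's inequality gives

$$E|N_k(x)|\ge\frac{(EN_k(x)^2)^{3/2}}{(EN_k(x)^4)^{1/2}}\ge\frac{cR_k(x,x)^{3/2}}{k\sqrt n}.$$

Integrating and using Jensen's inequality yields $E\|N_k\|_1\ge c\sqrt{k/n}$. This proves (A.6) for $p<\infty$.

Now let $p=\infty$. For some $c_1>0$, the set $\{x:R_k(x,x)\ge c_1k\}$ has $\nu_k$-measure at least $c$. For each $y$, we have $\int R_k(x,y)^2d\nu_k(x)=R_k(y,y)\le Ck$. Thus

$$\nu_k\{x:|R_k(x,y)|>c_1k/2\}\le C/k.$$

A greedy choice gives $\lfloor ck\rfloor$ points $x_j$ with $\|R_k(\cdot,x_j)-R_k(\cdot,x_l)\|_{(k)}^2\ge c_1k$ for $j\ne l$.

By Bernstein's inequality, the corresponding empirical squared distances all exceed $ck$ with probability at least $1-Ck^2e^{-cn/k}\ge1/2$. On this event, the vectors $(Z_i(x_j)/n)_{i\le n}$ are $c\sqrt{k/n}$-separated and have entries bounded by $Ck/n$. Inequality (S) and symmetrization give (A.6).

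Let $N_k'$ be an independent copy of $N_k$. By Jensen's inequality, $E\|N_k-N_k'\|_p\ge c\sigma_k$. Apply (T) and (A.3) to $N_k-N_k'$. Take $t=4\log k$ if $p<\infty$, and take $t$ to be a sufficiently small multiple of $\log k$ if $p=\infty$. For some $c_2>0$, we obtain

$$P\big(\|h_{0,k}-h_0+N_k\|_p\le c_2\sigma_k\big)^2\le P\big(\|N_k-N_k'\|_p\le2c_2\sigma_k\big)\le2e^{-t}.$$

The sum of $e^{-t/2}$ over $k\in\mathcal K$ tends to zero, by Assumption 2.1(v) and (vi). Lemma A.3 completes the proof. ∎

## Appendix B: Proofs of the Main Results

### Proof of Theorem 2.1

**Step 1: the training sample.** Let $k^\circ$ minimize $\|\check h_k-h_0\|_p$ over $\mathcal K$, and let $r$ be the minimum. By Lemma A.4,

$$r=(1+o_P(1))\min_{k\in\mathcal K}\|\hat h_k-h_0\|_p.\tag{B.1}$$

There is a sequence $\epsilon_n\to0$ such that, w.p.a.1,

$$r\ge c\sigma_{k^\circ},\qquad\max_{k\in\mathcal K}\|\check h_k-h_0\|_\infty\le\epsilon_n,\qquad\|\hat f/f(0|\cdot)-1\|_\infty\le\epsilon_n.$$

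The first two bounds follow from Lemmas A.3 and A.4.

For the third, which is needed only when $p<\infty$, consider the sets $\{x\in Q,\ |y-g(x)|\le1/V\}$, with $Q$ a cube and $g\in H_{\underline\kappa}$. Together with the cubes themselves, they form a class of VC index at most $C\underline\kappa$. Their empirical frequencies therefore have uniform error $O_P(\sqrt{\underline\kappa/n})=o_P(V^{-d-1})$. Moreover,

$$\tfrac V2P(|Y-g(X)|\le1/V\mid X)=f(0|X)+O(V^{-1}+\|g-h_0\|_\infty).$$

Uniform continuity of $f(0|\cdot)$ gives the third bound.

Condition on a training sample satisfying these bounds. We will show that w.p.a.1 there is $L_0\in\mathcal L$ with $\sigma_{L_0}\le Cr$ such that

$$\|G_L-h_0\|_p\le(F_p+o(1))\,r+\sigma_L/V^2\qquad\text{for all }L\in\mathcal L,\ L\ge L_0.\tag{B.2}$$

All bounds below are uniform over such training samples.

**Step 2: screening, for $p<\infty$.** Fix a large constant $A$. Let $L_0$ be the smallest element of $\mathcal L$ with $L_0\ge k^\circ$ and $\sigma_{L_0}\ge Ar$. It exists because $r\to0$ and $\bar\kappa=o(n)$. Minimality and $r\ge c\sigma_{k^\circ}$ give $\sigma_{L_0}\le Cr$.

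If $\|g-h_0\|_\infty\le\epsilon_n$, then

$$E[\psi(Y-g(X))\mid X]=f_g(X)(h_0-g)(X),\qquad f_g=f(0|\cdot)(1+O(\epsilon_n)),\tag{B.3}$$

where $f_g(x)=\int_0^1f(t(g-h_0)(x)|x)\,dt$.

Also, if $\|w\|_p\le C\beta$ and $\|w\|_\infty\le CL^{1/p}\beta$, then

$$\|J(w)\|_2^2\le CL^{1-2/q}\beta^{2p-2},\qquad\|J(w)\|_\infty\le CL^{1-1/q}\beta^{p-1}.\tag{B.4}$$

For $1<p\le2$, the first bound is Jensen's inequality. For $p>2$, it follows from $E|w|^{2p-2}\le\|w\|_\infty^{p-2}\|w\|_p^p$. For $p=1$, both bounds use only $|J|\le1$.

Let $L\ge L_0$, and let $l\in\mathcal K_L$ be such that $w=\check h_l-\check h_{k^\circ}$ has $|w|_p>\sigma_L$. Put $\beta=\|w\|_p$, so that $\beta\ge c\sigma_L\ge cAr$. By (B.3) with $g=\check h_{k^\circ}+w/2$, each summand of $T(k^\circ,l)$ has mean

$$E\big[f_g\,J(w)\,(h_0-\check h_{k^\circ}-w/2)\big]\le C\beta^{p-1}r-c\beta^p\le-c\beta^p/2,$$

provided $A$ is large enough.

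We have $m\min(\beta,\beta^2)\ge cm\sigma_L^2\ge cL/V$. Bernstein's inequality, (A.1) and (B.4) then give

$$P(T(k^\circ,l)\ge0)\le\exp(-cL^{1/q}/V).$$

The sum of these bounds over $l\le L$ and $L\in\mathcal L$ tends to zero by Assumption 2.2.

Thus, w.p.a.1, $T(k^\circ,l)<0$ for all such $l$ and $L$. In particular $k^\circ$ qualifies in the definition of $k_L$. By antisymmetry, no $l$ with $|\check h_l-\check h_{k^\circ}|_p>\sigma_L$ qualifies. Hence $k^\circ\in S$ for every $L\ge L_0$.

**Step 3: weighting, for $p<\infty$.** Fix $L\ge L_0$ and a center $j\in\mathcal K_L$ with $|\check h_j-\check h_{k^\circ}|_p\le\sigma_L$. Run the weighting step with $j$ in place of $k_L$. The set $S$ is now fixed given the training sample. We will take a union bound over $j$.

As long as the weights are positive, the definition of $g_i$ gives

$$\sum_{k\in S}W_{i-1,k}|\check h_k-g_i|_p^p\le\sum_{k\in S}W_{i-1,k}|\check h_k-\check h_j|_p^p\le\sigma_L^p\sum_{k\in S}W_{i-1,k}.$$

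So $g_i$ is within $\sigma_L$ of some candidate in $S$, and therefore within $3\sigma_L$ of all of them, in the norm $|\cdot|_p$.

The value $g_i(x)$ also lies between the smallest and the largest of the $\check h_k(x)$, $k\in S$. Hence $\|g_i-h_0\|_\infty\le\epsilon_n$. By nestedness and (A.1), $\|\check h_k-g_i\|_\infty\le CL^{1/p}\sigma_L$.

Write $E_{i-1}$ for expectation given the first $i-1$ validation observations. By (B.4),

$$E_{i-1}r_{i,k}^2\le v:=CL^{1-2/q}\sigma_L^{2p-2},\qquad\eta_L|r_{i,k}|\le C\sigma_LL^{-1/(2q)}\le\tfrac12 .$$

By induction, all weights remain positive. By (2.1), their sum never changes. In particular,

$$W_{m,k^\circ}\le|S|\le L.$$

Put $\bar r_i=E_{i-1}r_{i,k^\circ}$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, the process

$$W_{s,k^\circ}^{-1}\exp\Big(\sum_{i\le s}(\eta_L\bar r_i-2\eta_L^2v)\Big)$$

is a nonnegative supermartingale starting at one. By Markov's inequality, with probability at least $1-L^{-2}$,

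$$\frac1m\sum_{i=1}^m\bar r_i\le2\eta_Lv+\frac{3\log L}{m\eta_L}\le C\sigma_L^p\,VL^{-1/(2q)}\log L.\tag{B.5}$$

Since $\sum_{L\in\mathcal L}L\cdot L^{-2}\to0$, this holds w.p.a.1 for all $L$ and $j$ simultaneously. By Step 2, it then holds for $j=k_L$.

Apply Lemma A.1 pointwise, with $x=h_0-\check h_{k^\circ}$ and $y=g_i-\check h_{k^\circ}$:

$$|h_0-g_i|^p\le F_p^p|h_0-\check h_{k^\circ}|^p+\lambda_pJ_{i,k^\circ}\,(h_0-g_i).$$

Multiply by the positive function $f_{g_i}/\hat f=1+O(\epsilon_n)$ and integrate. By (B.3), the last term integrates to exactly $\lambda_p\bar r_i$. Therefore

$$(1-C\epsilon_n)\|g_i-h_0\|_p^p\le(1+C\epsilon_n)F_p^pr^p+\lambda_p\bar r_i .$$

Average over $i$, and use Jensen's inequality and (B.5). Assumption 2.2 implies that $V^{2p+1}L^{-1/(2q)}\log L\to0$ uniformly in $L\ge\underline\kappa$. Taking $p$th roots proves (B.2).

**Step 4: the case $p=\infty$.** Take $L_0=k^\circ$. For $k<l$, the cube $Q_{kl}$ has volume at least $cV^{-d}/l$. It therefore contains at least $cn/(lV^{d+1})$ validation observations, except with probability $\exp(-cn/(lV^{d+1}))$.

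Let $z_{kl}$ be the lower sample $\tau$-quantile of the errors $u_i$ of these observations. For small $s>0$,

$$P(u\le s\mid X)\ge\tau+cs,\qquad P(u\le-s\mid X)\le\tau-cs.$$

By Hoeffding's inequality, the probability that the cube has too few observations or that $|z_{kl}|>\sigma_l/(2V^2)$ is at most

$$C\exp(-c\log l/V^{d+5})\le C\exp(-\sqrt{\log l}).$$

By Assumption 2.1(vi), there are at most $C\log l$ indices $k<l$. The same assumption shows that the sum of these bounds over all pairs tends to zero.

Sample quantiles are monotone and translation equivariant. Hence, w.p.a.1, for all $L\in\mathcal K$ and $k\in\mathcal K_L$,

$$D_{k,L}\le\frac V{V-1}\|\check h_k-h_0\|_\infty+\frac{\sigma_L}{V^2}.$$

The same two properties and the choice of $Q_{kl}$ give

$$|t_{kl}-t_{lk}|\ge(1-1/V)\|\check h_k-\check h_l\|_\infty.$$

Thus $D_{k,L}+D_{l,L}\ge\|\check h_k-\check h_l\|_\infty$ for all $k,l\in\mathcal K_L$. It follows that

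$$\check h_k-D_{k,L}\le G_L\le\check h_k+D_{k,L}.$$

For $L\ge k^\circ$, we conclude that $\|G_L-h_0\|_\infty\le r+D_{k^\circ,L}$. This is (B.2) with $F_\infty=2$.

**Step 5: the choice of $\hat L$.** If $\hat L\le L_0$, then (2.2) gives

$$\|G_{\hat L}-G_{L_0}\|_p\le C\sigma_{L_0}/V=o(r),$$

and we apply (B.2) at $L_0$.

If $\hat L>L_0$, its predecessor $L^-\ge L_0$ fails the test in (2.2) against some $L'\ge\hat L$. Applying (B.2) to both indices yields

$$\sigma_{L'}/V<|G_{L^-}-G_{L'}|_p\le Cr+C\sigma_{L'}/V^2 .$$

Hence $\sigma_{\hat L}\le\sigma_{L'}\le CVr$, and we apply (B.2) at $\hat L$.

In both cases $\|\tilde h-h_0\|_p\le(F_p+o(1))r$. Together with (B.1), this proves the theorem. ∎

### Proof of Theorem 3.1

Let $P_h$ be the law of the sample when $h_0=h$. Let $\pi_n(h)$ be the probability displayed in the theorem.

Fix a trigonometric polynomial $h_*$. It belongs to $H_{k_1}$ for large $n$. We construct $h_n\to h_*$ in $\mathcal C^\infty$ with $\pi_n(h_n)\ge1/2-o(1)$.

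**Step 1: the visible component.** Let $g$ be the $k_2$th basis function. Then $g$ is orthogonal to $H_{k_1}$, $\|g\|_\infty=1$, and $\|g\|_p$ is a positive constant. Set

$$a=k_2^2/\sqrt n,\qquad h_A=h_*+ag.$$

Under $P_{h_A}$ we have $h_{0,k_2}=h_A$. Lemma A.2, with $\bar h=h_*$ and $\gamma=0$, gives $\|h_{0,k_1}-h_*\|_\infty\le C\sqrt{k_1}a^2=o(a)$. Lemma A.3, applied to the candidate set $\{k_1,k_2\}$, now gives

$$\|\hat h_{k_1}-h_*\|_\infty=o_P(a),\qquad\|\hat h_{k_2}-h_A\|_\infty=o_P(a).\tag{B.6}$$

**Step 2: the oscillation.** By (1.3), approximation and rescaling, there is a finitely valued random variable $\xi$ with

$$E\xi=1,\qquad\|\xi-1\|_p>C^*\|\xi\|_p.$$

Let $M=k_2^9$, and let $\xi_1,\dots,\xi_M$ be independent copies of $\xi$. Let $s$ be the periodic step function equal to $\xi_j-1$ on $I_j=[(j-1)/M,j/M)$. Let $\mathcal F$ denote convolution with the Fejér kernel of order $M^2$, and put

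$$\omega=\mathcal Fs,\qquad w=ag\omega.$$

The kernel is a probability density with mass at most $C/(M^2t)$ outside $[-t,t]$. Therefore $\|1+\omega\|_\infty\le\|\xi\|_\infty$. Also, $|\omega-s|\le CM^{-1/2}$ at all points at distance at least $M^{-3/2}$ from the endpoints of the $I_j$. The remaining points have total measure at most $2M^{-1/2}$. It follows that

$$\|g\omega\|_p\ge\|g\|_p\|\xi-1\|_p-o_P(1),\qquad\|g(1+\omega)\|_p\le\|g\|_p\|\xi\|_p+o_P(1).\tag{B.7}$$

For $p<\infty$, this is the law of large numbers applied to $\sum_j|\xi_j-1|^p\int_{I_j}|g|^p$ and $\sum_j|\xi_j|^p\int_{I_j}|g|^p$.

For $p=\infty$, the second bound has already been noted. For the first, fix $\epsilon>0$. The number of midpoints of the $I_j$ at which $|g|\ge1-\epsilon$ tends to infinity. W.p.a.1, one of them has $|\xi_j-1|=\|\xi-1\|_\infty$.

**Step 3: the oscillation cannot be detected.** We use the second moment method of Ingster (1987). Let $\bar P=E_wP_{h_A+w}$, and let $w'$ be an independent copy of $w$. Since the errors are Gaussian,

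$$1+\chi^2(\bar P,P_{h_A})=E\Big(\int_0^1e^{ww'}\Big)^n\le e^{Cna^4}E\exp\Big(n\int_0^1ww'\Big).$$

The operator $\mathcal F$ is self-adjoint, so

$$\int_0^1ww'=\sum_j(\xi_j-1)\int_{I_j}\mathcal F(agw').$$

Each of the last integrals is at most $Ca^2/M$ in absolute value. Hoeffding's lemma, applied conditionally on $w'$, gives

$$1+\chi^2(\bar P,P_{h_A})\le\exp(Cna^4+Cn^2a^4/M)=\exp(Ck_2^8/n+C/k_2)\to1 .$$

Thus the total variation distance between $\bar P$ and $P_{h_A}$ tends to zero. In particular, (B.6) also holds under $\bar P$.

**Step 4: one of the two cases fails.** Fix $\epsilon>0$ with

$$\|g\|_p\|\xi-1\|_p-\epsilon>C^*\|g\|_p\|\xi\|_p,$$

and let $\mathcal E_n=\{\|\tilde h_n-h_A\|_p\le\epsilon a\}$.

Under $P_{h_A}$, the oracle error is $o_P(a)$ by (B.6). Hence

$$\pi_n(h_A)\ge P_{h_A}(\mathcal E_n^c)-o(1).$$

Now draw $w$ as above, and draw the sample from $P_{h_A+w}$. On $\mathcal E_n$,

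$$\|\tilde h_n-(h_A+w)\|_p\ge a(\|g\omega\|_p-\epsilon).$$

By (B.6) and Step 3, the oracle error is at most

$$\|\hat h_{k_1}-(h_A+w)\|_p\le a\big(\|g(1+\omega)\|_p+o_P(1)\big).$$

By (B.7) and Step 3,

$$E_w\,\pi_n(h_A+w)\ge P_{h_A}(\mathcal E_n)-o(1).$$

Adding the two probability bounds shows that $\pi_n(h_n)\ge1/2-o(1)$, where $h_n$ is either $h_A$ or some realization of $h_A+w$.

The difference $h_n-h_*$ is a trigonometric polynomial of degree $n^{o(1)}$ and uniform norm at most $n^{-1/2+o(1)}$. By Bernstein's inequality for trigonometric polynomials, all its derivatives tend to zero uniformly. Hence $h_n\to h_*$ in $\mathcal C^\infty$.

**Step 5: a fixed function.** For fixed data, the sample density is continuous in $h$. The strict inequality defining $\pi_n(h)$ is an open condition on $h$. By Fatou's lemma, $\pi_n$ is lower semicontinuous. Therefore

$$U_j=\bigcup_{n\ge j}\{h\in\mathcal C^\infty:\pi_n(h)>1/2-1/j\}$$

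is open. It is dense by Step 4, because trigonometric polynomials are dense in $\mathcal C^\infty$. By Baire's theorem, $\bigcap_jU_j$ is a dense $G_\delta$ set. Each of its elements $h_0$ satisfies $\limsup_n\pi_n(h_0)\ge1/2$. ∎
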